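# Median k-d Trees Adapt to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the cells of the classical k-d tree shrink on data of low intrinsic dimension. The tree cycles through the $D$ coordinates and cuts at exact medians. We first show that one random rotation makes its cells nearly as small as nearest-neighbor balls, for every atomless distribution with bounded support and every fixed $D$. In particular, a tree with $N$ leaves has cells of diameter $N^{-1/d+o(1)}$ at typical points of local dimension $d$, which no partition can improve. Earlier guarantees for rotated trees used perturbed medians and had $O(d\log d)$ in place of $d$. We then remove the rotation. For a density on a connected analytic manifold, the typical diameter is $N^{-1/d_{\rm eff}+o(1)}$, where $d_{\rm eff}\in[d,D]$ is given by an explicit formula in the tangent space. This characterizes when the unmodified tree adapts. On a $C^1$ manifold of dimension $d<D$, almost every orientation gives the order $N^{-1/d}$ with no loss. As an application, leaf averages attain the minimax regression exponent of the intrinsic dimension, in probability.

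## 1 Introduction

The k-d tree [4] is a standard tool for nearest-neighbor search [2, 10], classification and regression [7]. It is simple to build, and its median cuts place the same number of observations in every leaf. Its statistical accuracy is governed by the diameters of the leaves. These are well understood for uniform data on a cube, but much less so when the data occupy a set of lower dimension.

Consider independent and identically distributed (i.i.d.) points $X_1,\dots,X_n$ from a distribution $\mu$ on $\mathbb R^D$, and a tree with $N$ leaves built from them. Let $\Delta(X)$ be the diameter of the leaf containing a new observation $X$. If $\mu$ has dimension $d$, the best possible order of $\Delta(X)$ is $N^{-1/d}$, which corresponds to $d$ levels for each halving of the diameter. This paper asks whether the k-d tree attains this exponent.

Dasgupta and Freund [6] constructed a set of doubling dimension $O(\log D)$ on which a k-d tree needs $D$ levels for one halving. They introduced random projection trees, which draw a new direction at each node, perturb the median, and need $O(d\log d)$ levels in doubling dimension $d$; see also [8]. Kpotufe [12] derived regression rates with the same $O(d\log d)$ in the exponent. Verma, Kpotufe and Dasgupta [18] asked which partition trees adapt to intrinsic dimension. They gave positive answers for several oblique rules under a covariance notion of dimension, but obtained only a bound in terms of $D$ for the k-d tree.

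The closest earlier result is due to Vempala [17]. He showed that a single random rotation, followed by axis-parallel cuts at perturbed medians, also needs $O(d\log d)$ levels when $D$ is large relative to $d$. Trees that cut at midpoints have been analyzed on flats and manifolds [14, 15], but they do not balance the leaf sizes. For uniform data on the cube, Zhang, Ji and Bradic [19] showed that median cuts give optimal diameters and minimax regression rates when each coordinate is used once per round, in any order. None of these results identifies the exponent of the median k-d tree when $d<D$; see Table 1.

**Table 1.** Levels per halving of the diameter. The constants in [6, 17] do not depend on $D$. Our results are for fixed $D$ and a typical leaf.

| Reference | Levels | Data | Directions | Thresholds |
|---|---|---|---|---|
| [18] | $O(D)$ | Arbitrary | Cyclic | Median |
| [19] | $D$ | Uniform on the cube | Once per round | Median |
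| [6] | $O(d\log d)$ | Doubling dimension $d$ | New at each node | Perturbed median |
| [17] | $O(d\log d)$ | Doubling dimension $d$ | Cyclic, one rotation | Perturbed median |
| Theorem 2.2 | $d+o(1)$ | Local dimension $d$ | Cyclic, one rotation | Median |
| Theorem 3.2 | $d_{\rm eff}+o(1)$ | Density on an analytic manifold | Cyclic | Median |

We resolve the question in both settings. After one rotation, we prove that the neighborhood of a typical leaf lies inside an ancestor only $o(\log N)$ levels above it, down to an extremely small resolution. This statement makes no assumption on the dimension of the data. It shows that the tree shares the local adaptivity of nearest-neighbor balls [13]. Without a rotation, we compute the exponent on manifolds and find that it depends on how the coordinate axes meet the tangent space. All proofs are given in the Supplement.

## 2 The Randomly Rotated k-d Tree

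Throughout, $D$ is fixed, logarithms are to base two, and $B(x,r)$ is the closed Euclidean ball. The data lie in $B(0,1/2)$.

### 2.1 Thin cells and wasted cuts

Consider uniform data on an upright cylinder in $\mathbb R^3$. Cuts in $x_1$ and $x_2$ both shorten a cell around the circle, while only cuts in $x_3$ reduce its height. The leaves therefore have width about $N^{-2/3}$ and height about $N^{-1/3}$. Many cuts are spent on a side that is already short, and the tree behaves as if the surface were three-dimensional.

A rotation removes this particular alignment. However, it supplies only $D$ directions, which are reused at every depth. The cells are themselves functions of these directions, so one cannot treat the next cut as random given the current cell.

We use the rotation only to show that few points lie close to an axis-parallel flat through a typical data point. This is the transversality estimate in Kaufman's proof of Marstrand's projection theorem [11]. Combined with a counting argument, it shows that a side can be much shorter than the diameter only because it has been cut repeatedly. Since the longest side has been cut equally often, nearly the same disparity must have existed earlier. Following this implication back toward the root limits the disparity to $N^{o(1)}$. The role of such shape conditions in local regression is studied in [5].

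### 2.2 Balanced median cuts

The tree is grown for $T\ge1$ rounds of $D$ levels each. Its depth is $L=DT$, and it has $N=2^L$ leaves. As in [19], we let the order of the coordinates vary within a round. The classical tree uses the order $1,\dots,D$.

> **Algorithm 1** (Median k-d tree)
>
> **Require:** $n\ge N$ points with no ties in any coordinate.
>
> 1. Start from the root $[-1/2,1/2]^D$.
> 2. For each node $A$ of depth less than $L$:
>    - Select a coordinate $j$ not yet used on the path to $A$ in the current round.
>    - Select $b$, different from the data values, such that the numbers of points in $A\cap\{x_j\le b\}$ and $A\cap\{x_j>b\}$ differ by at most one. These two boxes are the children of $A$.
>
> **Return:** the $N$ boxes of depth $L$.

The choices left open in Step 2 may depend on the points in any way. A node of depth $i$ contains $\lfloor n/2^i\rfloor$ or $\lceil n/2^i\rceil$ points.

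The *rotated tree* applies one Haar-distributed orthogonal matrix to all data and query points, and then runs Algorithm 1. If the points are distinct, there are almost surely no ties.

### 2.3 Theoretical results

For a leaf $A$, let $A^+$ be the set of points of the root within distance $\operatorname{diam}(A)$ of $A$. Here the diameter is that of the whole box, not only of the data inside it.

**Theorem 2.1.** *There is a constant $C$, depending only on $D$, with the following property. Let $\delta,\eta\in(0,1/2]$, and set*
$$\lambda=\log\frac{L\log(1/\eta)}{\delta},\qquad \ell=\big\lceil C\sqrt{L\lambda}\,\big\rceil .$$
*Call a leaf $A$ local if $\operatorname{diam}(A)\le\eta$, or if $A^+$ is contained in the ancestor of $A$ at depth $(L-\ell)_+$. For any $n\ge N$ distinct points, the expected fraction of leaves of the rotated tree that are not local is at most $\delta$.*

Suppose that a query falls in a local leaf of diameter larger than $\eta$. Then every data point in that leaf is among its $2^{\ell+1}n/N$ nearest neighbors. Moreover, at most $2^\ell$ leaves meet the ball that an exact backtracking search [10] must examine.

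**Remark 1** (The resolution $\eta$). The parameter $\eta$ enters only through $\log\log(1/\eta)$, and some such cutoff is necessary. Take $D=1$, the points $4^{-1},\dots,4^{-n}$, and at least two points per leaf. Then $A^+$ contains every data point that is closer to zero than those of $A$.

We next turn to samples. The *local dimension* of $\mu$ at $x$ is the limit of $\log\mu(B(x,r))/\log r$ as $r\to0$. The *upper local dimension* is the corresponding limit superior. If the support has upper box dimension or doubling dimension at most $d$, then the upper local dimension is at most $d$ almost everywhere.

**Theorem 2.2.** *Let $\mu$ be atomless, and build the rotated tree from $n\ge\max\{N,16\}$ i.i.d. points. Let $\kappa_n=2^{C\sqrt{\log n\,\log\log n}}$, where $C$ depends only on $D$. With probability at least $1-C/\log n$,*
$$\frac1{N\log n}\le\mu\big(B(X,\Delta(X))\big)\le\frac{\kappa_n}{N},\tag{2.1}$$
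*except that the upper bound may fail when $\Delta(X)\le2^{-\log^2n}$.*

*Moreover, suppose that $\log N\asymp\log n$ and that the upper local dimension is at most $d(x)\in(0,\infty)$ almost everywhere. Then $\mathbb P\{\Delta(X)\le N^{-1/d(X)+\epsilon}\}\to1$ for every $\epsilon>0$. If the local dimension equals $d(x)$ almost everywhere, then*
$$\Delta(X)=N^{-1/d(X)+o_p(1)}.$$

The lower bound in (2.1) holds for every partition into $N$ sets, so the exponent cannot be improved by any other rule. The dimension may be fractional and may vary with $x$. The tree does not need to know it, and $D$ need not be large compared with it.

## 3 The k-d Tree on a Manifold

In this section, we study Algorithm 1 without a rotation.

### 3.1 Effective dimension

Let $V\subseteq\mathbb R^D$ be a subspace of dimension $d\ge1$. For $J\subseteq\{1,\dots,D\}$, let $\operatorname{rk}(J)$ be the dimension of the projection of $V$ onto the coordinates in $J$. Define
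$$d_{\rm eff}(V):=\max_{J:\ \operatorname{rk}(J)<d}\ \frac{d-\operatorname{rk}(J)}{1-|J|/D}.\tag{3.1}$$
Fixing the coordinates in $J$ leaves $d-\operatorname{rk}(J)$ degrees of freedom, and only a fraction $1-|J|/D$ of the cuts can act on them. The choice $J=\emptyset$ gives $d_{\rm eff}\ge d$. The inequality $d-\operatorname{rk}(J)\le D-|J|$ gives $d_{\rm eff}\le D$. Furthermore,
$$d_{\rm eff}(V)=d\quad\Longleftrightarrow\quad \frac{|J|}{D}\le\frac{\operatorname{rk}(J)}{d}\ \text{ for all }J.\tag{3.2}$$
We call $V$ *strictly balanced* if the inequality in (3.2) is strict for every nonempty $J$ with $\operatorname{rk}(J)<d$.

These quantities are known in other fields. The ratio $D/d_{\rm eff}$ is the fractional base packing number of the coordinate matroid [9]. Condition (3.2) is the finiteness condition for a rank-one Brascamp–Lieb inequality with equal exponents [1].

### 3.2 Theoretical results without rotation

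**Assumption 1.** The distribution $\mu$ is concentrated on an embedded $C^1$ submanifold $M$ of dimension $d\ge1$, and no coordinate of $X$ has an atom.

Write $d_{\rm eff}(x)$ for the effective dimension of the tangent space $T_xM$. We call $x$ *regular* if, for each $J$, the rank $\operatorname{rk}(J)$ of $T_yM$ is constant for $y$ near $x$.

We begin with a deterministic bound that allows arbitrary thresholds. Consider all trees with $t$ rounds that follow the coordinate rule of Algorithm 1, with root $\mathbb R^D$, any real thresholds, and closed children $A\cap\{x_j\le b\}$ and $A\cap\{x_j\ge b\}$. For a compact set $S$, let $\Psi_t(S)$ be the supremum over these trees of $\sum_{A}\operatorname{diam}(A\cap S)$. The sum runs over the $2^{Dt}$ leaves, and $\operatorname{diam}(\emptyset)=0$.

**Lemma 3.1.** *Let $M$ be an embedded $C^1$ submanifold of dimension $d\ge 1$, let $x_0\in M$, and let $d'>d_{\rm eff}(x_0)$. There are a compact neighborhood $S$ of $x_0$ in $M$ and a constant $C_S$ such that*
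$$\Psi_t(S)\le C_S\,2^{Dt(1-1/d')}\quad\text{for all }t\ge0.$$
*If $T_{x_0}M$ is strictly balanced, this also holds with $d'=d$.*

The proof is an induction on the dimension. A small cell either has volume comparable to the $d$-th power of its diameter, or is close to a lower-dimensional flat. Passing from flat to curved sets through small scales is also the approach to nonlinear Brascamp–Lieb inequalities in [3].

**Theorem 3.2.** *Let Assumption 1 hold, and let $N\to\infty$ with $N\le n/\log n$. The tree of Algorithm 1 satisfies the following.*

*(a) For every $\epsilon>0$, $\Delta(X)=O_p\big(N^{-1/(d_{\rm eff}(X)+\epsilon)}\big)$.*

*(b) If $T_XM$ is almost surely strictly balanced, then $\Delta(X)=O_p(N^{-1/d})$.*

*(c) If $\mu$ has a density on $M$ and $X$ is almost surely regular, then $N^{-1/d_{\rm eff}(X)}=O_p(\Delta(X))$.*

*Moreover, for any atomless $\mu$ on a $C^1$ submanifold of dimension $d<D$, Assumption 1 and the condition in (b) hold after almost every rotation.*

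Suppose that $M$ is connected and real-analytic, and that $\mu$ has a density. Each rank is then maximal outside a closed null set. Hence almost every point is regular, and $d_{\rm eff}$ is almost everywhere constant. Parts (a) and (c) give
$$\Delta(X)=N^{-1/d_{\rm eff}+o_p(1)}.$$
Thus the unmodified tree attains the intrinsic exponent if and only if (3.2) holds at almost every point.

**Remark 2** (Surfaces). For a connected analytic surface in $\mathbb R^3$, there are two cases. If some coordinate axis is tangent to the surface everywhere, as for the upright cylinder, then $d_{\rm eff}=3$. Otherwise, almost every tangent plane is strictly balanced, and $\Delta(X)$ has exact order $N^{-1/2}$. Other values occur in higher dimension. If $a$ coordinates are nonconstant analytic functions of one parameter and the remaining $b$ are such functions of a second, then $d_{\rm eff}=(a+b)/\min\{a,b\}$.

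### 3.3 Application: nonparametric regression

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d., and let $m(x)=\mathbb E[Y\mid X=x]$. We build the tree without using the responses, and let $\widehat m(x)$ be the average response in the leaf containing $x$.

**Assumption 2.** The function $m$ is $\beta$-Hölder for some $\beta\in(0,1]$, and $\operatorname{Var}(Y\mid X)$ is bounded.

**Theorem 3.3.** *Let Assumption 2 hold, and choose $N\asymp n^{d/(2\beta+d)}$ with $d>0$. If $\mu$ is atomless and has upper local dimension at most $d$ almost everywhere, then the rotated tree satisfies*
$$|\widehat m(X)-m(X)|=O_p\big(n^{-\beta/(2\beta+d)+\epsilon}\big)\quad\text{for every }\epsilon>0.$$
*Under the conditions of Theorem 3.2(b), the unrotated tree satisfies this bound with $\epsilon=0$.*

The exponent $\beta/(2\beta+d)$ is the minimax exponent for $d$-dimensional covariates [16].

## 4 Discussion

In fixed ambient dimension, the failure of the k-d tree to adapt is caused by alignment between the data and the axes. On manifolds, (3.1) measures this alignment exactly. For general distributions, one rotation removes its effect on the exponent, with no need for new directions or perturbed medians.

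Our results have three limitations. First, the constants depend on $D$, and in Section 3 also on the manifold and the distribution. The bounds of [6, 17] therefore remain the relevant ones when the depth is small compared with $D$. Second, our statistical conclusions hold in probability and do not bound the integrated squared error. Third, we do not know whether $\kappa_n$ can be replaced by a power of $\log n$.

---

# Supplementary Materials

**Notation.** Boxes and cubes are axis-parallel. For a box $A$, let $w_j(A)$ be its $j$-th side length, and let $\rho(A)=\max_jw_j(A)$. A *$j$-cut* is a cut in coordinate $j$. It is *$r$-fine* if at least one child has $j$-th side at most $r$. A *fair path* chooses each child by an independent fair coin. Unless stated otherwise, $C\ge1$ depends only on $D$ and may change between occurrences.

For a subspace $W$, let $\operatorname{supp}W$ be the set of coordinates that do not vanish identically on $W$. For $W\neq\{0\}$, put $\gamma(W)=D/d_{\rm eff}(W)$.

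## A Auxiliary Lemmas

The first lemma is the relative Vapnik–Chervonenkis inequality [20, Theorem 5.1], applied to boxes.

**Lemma S.1.** *Let $\mu_n$ be the empirical measure of $n\ge2$ i.i.d. points from $\mu$. With probability at least $1-1/n$, every box $A$ satisfies $\mu(A)\le2\mu_n(A)+C\log(n)/n$.*

**Lemma S.2.** *Fix a node $A$ at the end of a round, and let $A'$ be its descendant after $h$ further rounds of a fair path.*

*(a) $\mathbb E\,w_j(A')=2^{-h}w_j(A)$ for each $j$.*

*(b) For any closed cube $Q$ of side $\sigma\ge0$, $\mathbb P\{A'\cap Q\ne\emptyset,\ \rho(A')>\sigma\}\le2D2^{-h}$.*

Part (a) is the usual halving argument for median trees; see [7, Chapter 20] and [18, 19].

For the next lemma, consider the setting of Theorem 2.1. Let $\nu$ be the uniform measure on the rotated data, and let $Z$ be the rotated data point with an independent uniform index. Let $A_t$ be the node containing $Z$ after $t$ rounds, and abbreviate $w_j(t)=w_j(A_t)$ and $\rho(t)=\rho(A_t)$. For an integer $K\geq 0$ and $r\in\mathcal R:=\{1,2^{-1},\dots,2^{-K}\}$, define
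$$\tau_j(r):=\min\{t:w_j(t)\le r\},\qquad\min\emptyset=\infty .$$
Let $Q_r$ be the cube containing $Z$ in the half-open grid of mesh $r$. Let $c(s,r)$ count the cuts in the first $s$ rounds of the path of $Z$ for which both children meet $Q_r$.

**Lemma S.3.** *Let $h\ge1$ be an integer. With probability at least $1-C(K+1)(T+1)^{D+2}2^{-h}$, the following hold for all $j\le D$, $r\in\mathcal R$, $0\le s\le t\le T$ and $g\in\{0,\dots,T\}^D$.*

- *(E1) $w_j(t)\le2^{h-(t-s)}w_j(s)$, and hence $\rho(t)\le2^{h-(t-s)}\rho(s)$.*
- *(E2) At most $h$ of the $j$-cuts on the path in rounds $1,\dots,\min\{\tau_j(r),T\}$ are $r$-fine.*
- *(E3) Among any $8h$ consecutive $j$-cuts, the path takes each of the two sides more than $h$ times.*
- *(E4) If $s\le T-h$, then $\nu\{y\in A_s:\|y-Z\|>\rho(s+h)/4\}\ge2^{-h}\nu(A_s)$.*
- *(E5) $\nu(B(Z,2r))\le2^{h+c(s,r)}\nu(A_s)$.*
- *(E6) $\nu\{y:r<\|y-Z\|\le2r,\ |y_i-Z_i|\le2^{1-g_i}r\text{ for all }i\}\le2^{h-\sum_ig_i}\,\nu(B(Z,2r))$.*

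**Lemma S.4.** *For a subspace $V$ of dimension $d\ge1$,*
$$\gamma(V)=\min_{\{0\}\ne W\subseteq V}\frac{|\operatorname{supp}W|}{\dim W}.$$
*In particular, $\gamma(W)\ge\gamma(V)$ for $\{0\}\ne W\subseteq V$. If $V$ is strictly balanced, then $\gamma(W)>\gamma(V)=D/d$ for $\{0\}\ne W\subsetneq V$.*

**Lemma S.5.** *The functional $\Psi_t$ is monotone under inclusion, and $\Psi_t(a+cS)=c\Psi_t(S)$ for $a\in\mathbb R^D$ and $c>0$. If nonempty compact sets $S_k$ converge to $S$ in Hausdorff distance, then $\limsup_k\Psi_t(S_k)\le\Psi_t(S)$.*

## B Proofs of the results for the rotated tree

**Proof of Theorem 2.1.** Take $K=\lceil\log(8\sqrt D/\eta)\rceil$. Let $h$ be the least integer for which the failure bound in Lemma S.3 is at most $\delta/2$. Then $K+1\le2^h$ and $h\le C\lambda$.

Every leaf has $\nu$-mass at least $1/(2N)$. It therefore suffices to show that (E1)–(E6) imply that $A_T$ is local. We may assume that $\operatorname{diam}(A_T)>\eta$, so that $\rho(t)\ge8\cdot2^{-K}$ for all $t$.

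**Step 1.** We first show that, for all $s$ and $r\in\mathcal R$,
$$c(s,r)\le2Dh+\sum_{j}(s-\tau_j(r))_+.\tag{B.1}$$
Fix $j$, and let $I$ be the closure of the $j$-th side of $Q_r$. A $j$-cut counted by $c(s,r)$ has its threshold in $I$. After the first such cut, one endpoint of the $j$-th side of the current node always lies between that threshold and $Z_j$, and so lies in $I$. Each later counted $j$-cut thus has a child with both endpoints in $I$, and is $r$-fine.

By (E2), at most $1+h\le 2h$ counted $j$-cuts occur up to round $\tau_j(r)$. At most $(s-\tau_j(r))_+$ occur afterwards. This proves (B.1).

**Step 2.** We next show that a short side must have been cut many times. Fix $s\le T-h$. The points counted in (E4) lie in at most $K+1$ shells $\{r<\|y-Z\|\le2r\}$, with $r\in\mathcal R$ and $r>\rho(s+h)/8$. Hence some $r\in\mathcal R$ satisfies
$$\nu\{y\in A_s:r<\|y-Z\|\le2r\}\ge2^{-2h}\nu(A_s),\qquad \frac{\rho(s+h)}8<r\le\sqrt D\,\rho(s).\tag{B.2}$$
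For this $r$, put $e_j=(s-\tau_j(r))_+$. Let $g_j$ be the largest integer in $\{0,\dots,T\}$ with $\min\{w_j(s),2r\}\le2^{1-g_j}r$. Then
$$g_j\ge\min\{T,\ \log(r/w_j(s))\}.\tag{B.3}$$
Every point counted in (B.2) is counted in (E6). By (E6), (E5) and (B.1),
$$2^{-2h}\nu(A_s)\le2^{h-\sum_jg_j}\cdot2^{h+2Dh+\sum_je_j}\,\nu(A_s).$$
That is, $\sum_j(g_j-e_j)\le(2D+4)h$.

Each term of this sum is at least $-h$. This is clear if $e_j=0$. If $e_j>0$, then (E1) gives $w_j(s)\le2^{h-e_j}r$, and the claim follows from (B.3) and $e_j\le T$. Therefore,
$$e_j\ge g_j-(3D+3)h\quad\text{for every }j.\tag{B.4}$$

**Step 3.** We now follow a short side toward the root. Fix $j$, put $H=(4D+8)h$, and define
$$G(s):=\min\Big\{T,\ \log\frac{\rho(s+h)}{w_j(s)}\Big\},\qquad0\le s\le T-h.$$
Suppose that $G(s)\ge H$, and take $r$ and $e_j$ from Step 2. By (B.2) and (B.3), $g_j\ge G(s)-3$. Hence (B.4) gives
$$e_j\ge G(s)-(3D+6)h\ge h.$$
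Let $s'=\tau_j(r)=s-e_j\ge0$. Since $s'+h\le s$, (B.2) and (E1) give
$$w_j(s')\le r\le\sqrt D\,\rho(s)\le\sqrt D\,2^{2h-e_j}\rho(s'+h).$$
Using $\log\sqrt D\le Dh$, we obtain
$$G(s')\ge G(s)-H\quad\text{and}\quad s-s'\ge G(s)-H.\tag{B.5}$$
If $G(s)\ge qH$ for an integer $q\ge1$, we can apply (B.5) $q$ times in succession. The round index stays nonnegative and decreases by at least $Hq(q-1)/2$. Thus $q\le1+\sqrt{2T/H}$, and
$$G(s)\le\Gamma:=2H+\sqrt{2TH}\quad\text{for all }s\le T-h\text{ and all }j.\tag{B.6}$$

**Step 4.** Let $p=\lceil\Gamma+h+\log(8\sqrt D)\rceil$ and $s=T-h-p$. We show that $A_T^+\subseteq A_{(s-8h)_+}$.

This is trivial if $s\le8h$. Otherwise $\Gamma<T$, so (E1) and (B.6) give, for every $j$,
$$\operatorname{diam}(A_T)\le\sqrt D\,2^{h-p}\rho(s+h)\le\sqrt D\,2^{h-p+\Gamma}w_j(s)\le w_j(s)/8.$$
Choose $r\in\mathcal R$ with $2\operatorname{diam}(A_T)<r\le4\operatorname{diam}(A_T)$. Then $\tau_j(r)>s$ for every $j$.

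Suppose that some $j$-cut on the path in the first $s-8h$ rounds has its threshold in $[Z_j-r,Z_j]$. Whenever the path later takes the upper child of a $j$-cut, the $j$-th side of the lower child lies in this interval, so the cut is $r$-fine. By (E3), this happens more than $h$ times by round $s$, which contradicts (E2). A threshold in $[Z_j,Z_j+r]$ is excluded in the same way.

Every point of $A_T^+$ is within distance $2\operatorname{diam}(A_T)<r$ of $Z$. It therefore follows the path of $Z$ for the first $s-8h$ rounds, as claimed.

This ancestor is at most $D(p+9h)\le C(\lambda+\sqrt{L\lambda})$ levels above $A_T$. If $\lambda\le L$, this number is at most $\ell$ for a suitable constant in the theorem. If $\lambda>L$, then $\ell\ge L$ and every leaf is local. ∎

**Proof of Theorem 2.2.** The leaves of $\mu$-mass below $1/(N\log n)$ have total mass at most $1/\log n$. Since $B(X,\Delta(X))$ contains the leaf of $X$, the lower bound in (2.1) follows.

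The sample points are almost surely distinct. Apply Theorem 2.1 conditionally on them, with $\delta=\log^{-2}n$ and $\eta=2^{-\log^2n}$. Apply Lemma S.1 conditionally on the rotation. On the event of that lemma, each leaf has $\mu$-mass at most $C\log(n)/N$. Hence $X$ falls in a leaf that is not local with probability at most $1/n+C\delta\log n$.

Suppose that the leaf of $X$ is local and that $\Delta(X)>\eta$. Then the part of $B(X,\Delta(X))$ inside the root lies in a box of empirical mass at most $2^{\ell+1}/N$. By Lemma S.1, its $\mu$-mass is at most $(2^{\ell+2}+C\log n)/N\le\kappa_n/N$. This proves (2.1).

If $\log N\asymp\log n$, then $\kappa_n=N^{o(1)}$, and $\eta$ is eventually smaller than any fixed power of $1/N$. For almost every $x$ and all large $n$, the bound on the upper local dimension gives
$$\mu\big(B(x,N^{-1/d(x)+\epsilon})\big)>\kappa_n/N.$$
If the local dimension equals $d(x)$, then also $\mu(B(x,N^{-1/d(x)-\epsilon}))<1/(N\log n)$ for all large $n$. Both conclusions follow from (2.1), since $\mu(B(x,r))$ is nondecreasing in $r$. ∎

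## C Proofs of the results for manifolds

**Proof of Lemma 3.1.** We use induction on $d$. In this proof, constants may also depend on $M$, $x_0$ and $d'$. Let $V=T_{x_0}M$, $\gamma=D/d'$ and $\sigma=|\operatorname{supp}V|$.

By Lemma S.4, in both cases of the lemma we have $\gamma\le\sigma/d$, and $\gamma<\gamma(W)$ for every nonzero proper subspace $W$ of $V$. Since $\gamma(W)$ takes finitely many values, we can choose $\gamma'>\gamma$ that is smaller than all of them. When $d=1$, any $\gamma'>\gamma$ will do. Put $\theta=2^{D-\gamma'}$.

Parametrize $M$ near $x_0$ by $y(u)=x_0+u+\phi(u)$. Here $u$ ranges over a closed ball $U\subset V$ centered at zero, and $\phi$ is a $C^1$ map into $V^\perp$ whose value and derivative vanish at zero. Take $U$ so small that $y_j$ has nonvanishing gradient on $U$ for each $j\in\operatorname{supp}V$. Note that
$$y(u)-y(u')=u-u'+o(\|u-u'\|)\quad\text{as }u,u'\to0.\tag{C.1}$$
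For a closed box $A=\prod_jI_j$, possibly unbounded, let $v(A)$ be the Lebesgue measure in $V$ of
$$\{u\in U:\ y_j(u)\in I_j\text{ for all }j\in\operatorname{supp}V\}.$$

**Step 1.** We claim that there is an integer $k\ge1$ with the following property. Let $S=y(U/k)$. Every closed box $A$ with $\Delta_A:=\operatorname{diam}(A\cap S)>0$ satisfies
$$\text{(i)}\ \ \Delta_A^d\le k\,v(A),\qquad\text{or}\qquad\text{(ii)}\ \ \Psi_q(A\cap S)\le\theta^q\Delta_A\ \text{ for some }1\le q\le k.$$

Suppose not. For each $k$, take a box $A^k$ that violates both conditions. Let $\Delta_k$ be the diameter of $A^k\cap y(U/k)$, and let $y(u_k)$ be a point of this set. The compact sets
$$E_k=\big(A^k\cap y(U/k)-y(u_k)\big)/\Delta_k$$
contain zero and have diameter one. Along a subsequence, they converge in Hausdorff distance to a set $E$ with the same two properties. By (C.1), $E\subset V$. Let $W\ne\{0\}$ be its linear span.

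*Case $W\ne V$.* This case does not occur when $d=1$. Apply the induction hypothesis to the manifold $W$ at zero, and rescale using Lemma S.5. For any $\gamma''\in(\gamma',\gamma(W))$, this gives $\Psi_q(E)=O(2^{(D-\gamma'')q})$ as $q\to\infty$. Thus $\Psi_q(E)<\theta^q$ for some $q\ge1$. By Lemma S.5, $\Psi_q(E_k)<\theta^q$ for all large $k$ in the subsequence. Then (ii) holds, a contradiction.

*Case $W=V$.* Since $0\in E$, the convex hull of $E$ contains a ball of $V$, say with center $z$ and radius $3\epsilon$. For $j\in\operatorname{supp}V$, let $c_j>0$ be the norm of the $j$-th coordinate as a functional on $V$.

The $j$-th side of $(A^k-y(u_k))/\Delta_k$ is an interval containing the $j$-th coordinates of $E_k$. For large $k$, it therefore contains $[z_j-2\epsilon c_j,\,z_j+2\epsilon c_j]$. By (C.1), uniformly over $u\in V$ with $\|u-z\|\le\epsilon$,
$$\big(y(u_k+\Delta_ku)-y(u_k)\big)/\Delta_k=u+o(1).$$
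For large $k$, all these parameters $u_k+\Delta_ku$ belong to $U$ and are counted by $v(A^k)$. Hence $v(A^k)/\Delta_k^d$ is bounded away from zero. Then (i) holds for large $k$, again a contradiction.

**Step 2.** Fix $k$ and $S$ from Step 1, and any tree in the definition of $\Psi_t(S)$. For almost every $u\in U$ and every $j\in\operatorname{supp}V$, the value $y_j(u)$ differs from all thresholds. For such $u$, each cut in a coordinate of $\operatorname{supp}V$ has at most one child that counts $u$ in $v(\cdot)$. A fair path therefore counts $u$ after $s$ rounds with probability at most $2^{-\sigma s}$. Summing over the nodes at the end of round $s$, we get
$$\sum_Av(A)\le C2^{(D-\sigma)s}.$$
Let $F_s$ be the sum of $\Delta_A$ over those of these nodes that satisfy (i). By Hölder's inequality,
$$F_s\le C\,(2^{Ds})^{1-1/d}\,(2^{(D-\sigma)s})^{1/d}=C2^{(D-\sigma/d)s}\le C2^{(D-\gamma)s}.\tag{C.2}$$

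**Step 3.** Give a node $A$ at the end of round $s$ the weight $\theta^{t-s}\Delta_A$. Start from the list consisting of the root, and discard nodes with $\Delta_A=0$. As long as the list contains a node with $s\le t-k$, replace it as follows.

- If it satisfies (i), replace it by its descendants one round later. The total weight increases by at most $2^D\theta^{t-s-1}\Delta_A$.
- Otherwise, replace it by its descendants $q$ rounds later, with $q$ as in (ii). The total weight does not increase.

Each node is replaced at most once. At the end, every node on the list is within $k$ rounds of the leaves. The sum of $\Delta_A$ over the leaves is thus at most a constant times the final weight. By (C.2) and $\theta<2^{D-\gamma}$,
$$\sum_{A\text{ leaf}}\Delta_A\le C\Big(\theta^t+\sum_{s<t}\theta^{t-s}F_s\Big)\le C2^{(D-\gamma)t}.$$
The constants depend on neither the tree nor $t$. ∎

**Proof of Theorem 3.2.** *Parts (a) and (b).* By Lemma S.1 and $N\le n/\log n$, every leaf has $\mu$-mass at most $C/N$ with probability at least $1-1/n$.

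Fix $x_0\in M$, with strictly balanced tangent space in case (b). Let $d'=d_{\rm eff}(x_0)+\epsilon$ in case (a), and $d'=d$ in case (b). Take $S$ from Lemma 3.1. Let $R>0$, and let $h\le T$ be a positive integer.

Among the nodes $A$ at the end of round $T-h$, the fraction with $\operatorname{diam}(A\cap S)>RN^{-1/d'}$ is at most $C_S2^{Dh/d'}/R$. For any other node, $A\cap S$ lies in a closed cube of side $RN^{-1/d'}$. Applying Lemma S.2(b) to these cubes gives
$$\mathbb P\big\{X\in S,\ \Delta(X)>\sqrt D\,RN^{-1/d'}\big\}\le C\big(2^{-h}+C_S2^{Dh/d'}/R\big)+1/n.$$
The first term can be made arbitrarily small by choosing $h$ and then $R$.

The function $d_{\rm eff}$ takes finitely many values. Each of its level sets (in case (b), the set of strictly balanced points) is covered by countably many such neighborhoods centered in that set. Finitely many of them carry all but an arbitrarily small part of its mass. This proves (a) and (b).

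*Part (c).* Let $x_0$ be regular, let $J$ attain the maximum in (3.1), and put $q=d-\operatorname{rk}(J)\ge1$. By the constant rank theorem, a neighborhood of $x_0$ has a bi-Lipschitz $C^1$ chart $(u,u')\in(0,1)^{d-q}\times(0,1)^q$ in which the coordinates in $J$ depend only on $u$. We may assume that $d_{\rm eff}$ is constant on this neighborhood.

A cut in a coordinate of $J$ never separates two points with the same $u$. As in the analysis of partial match queries [4], each fiber $\{u\}\times(0,1)^q$ therefore meets at most
$$2^{T(D-|J|)}=N^{q/d_{\rm eff}}$$
leaves. A leaf of diameter at most $r$ covers $q$-dimensional measure $O(r^q)$ of a fiber. By Fubini's theorem, the points of the chart whose leaf has diameter at most $cN^{-1/d_{\rm eff}}$ have volume $O(c^q)$, uniformly over all trees.

By absolute continuity, their $\mu$-mass tends to zero as $c\to0$, again uniformly. Finitely many charts carry all but an arbitrarily small part of $\mu$, which proves (c).

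*Generic rotations.* Let $X'$ be an independent copy of $X$. Since $X\ne X'$ almost surely, a Haar rotation of $X-X'$ almost surely has no zero coordinate. A Haar rotation of $T_XM$ almost surely has $\operatorname{rk}(J)=\min\{|J|,d\}$ for all $J$, and such a subspace is strictly balanced when $d<D$. By Fubini's theorem, for almost every fixed rotation, both properties hold almost surely. The first says that no coordinate has an atom. ∎

## D Proof of the regression result

**Proof of Theorem 3.3.** Condition on $X$, the covariates and the tree. The leaf containing $X$ has at least $n/(2N)$ observations. Their noise terms are independent and centered, with bounded variance. Hence
$$|\widehat m(X)-m(X)|\le L_0\,\Delta(X)^\beta+O_p\big(\sqrt{N/n}\big),$$
where $L_0$ is the Hölder constant of $m$. For the stated $N$, both $N^{-\beta/d}$ and $\sqrt{N/n}$ have order $n^{-\beta/(2\beta+d)}$. The two claims follow from Theorems 2.2 and 3.2(b). ∎

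## E Proofs of the auxiliary Lemmas

**Proof of Lemma S.2.** Along a fair path, the $j$-th side multiplied by $2^{\#\{j\text{-cuts so far}\}}$ is a martingale. Every path has exactly $h$ such cuts in $h$ rounds, which gives (a).

For (b), suppose that $A'$ meets $Q$ and that $w_j(A')>\sigma$. Let $a<b$ be the endpoints of the $j$-th side of $A'$, and let $[c,c']$ be the $j$-th side of $Q$. Then $c\in(a,b]$ or $c'\in[a,b)$. Each of these properties is inherited by all ancestors, and passes to at most one child of a $j$-cut. Each therefore has probability at most $2^{-h}$. A union bound over $j$ gives (b). ∎

**Proof of Lemma S.3.** There are at most $C(K+1)(T+1)^{D+2}$ individual statements, so it suffices to show that each fails with probability at most $C2^{-h}$. For (E1)–(E5), we condition on the rotation and the tree. Every leaf has $\nu$-mass at most $2/N$. Thus any event determined by the path of $Z$ has at most twice its probability under a fair path.

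*(E1).* Apply Lemma S.2(a) and Markov's inequality.

*(E2).* If the statement fails, then at each of its first $h$ $r$-fine $j$-cuts, the path takes a child whose $j$-th side exceeds $r$. On a fair path, each such choice has conditional probability at most $1/2$.

*(E3).* On a fair path, the sides taken at successive $j$-cuts are independent fair coins. By Hoeffding's inequality, $\mathbb P\{\mathrm{Bin}(8h,1/2)\le h\}\le e^{-9h/4}\le2^{-h}$.

*(E4).* For each node $A$ at the end of round $s$, choose a closed cube $Q_A$ of smallest side $\sigma_A\ge0$ subject to $\nu(A\setminus Q_A)<2^{-h}\nu(A)$. The minimum exists because the data set is finite. The probability that $Z\notin Q_{A_s}$ is at most $2^{-h}$.

If $Z\in Q_{A_s}$, then $A_{s+h}$ meets this cube. By Lemma S.2(b), we therefore have $\rho(s+h)\le\sigma_{A_s}$ outside an event of probability $C2^{-h}$. Since $\rho(s+h)>0$, the closed cube centered at $Z$ with side $\rho(s+h)/2$ is then strictly smaller than $Q_{A_s}$. By minimality, it misses at least a fraction $2^{-h}$ of the mass of $A_s$. This is (E4).

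*(E5).* Fix a grid cube $Q$ that meets the root. The nodes meeting $Q$ form a subtree. For such a node $A$ at the end of round $s$, let $c(A,Q)$ be the number of its proper ancestors with two children in this subtree. Kraft's identity gives $\sum_A2^{-c(A,Q)}=1$.

Let $5Q$ be the union of the $5^D$ grid cubes centered around $Q$. It contains $B(z,2r)$ for all $z\in Q$. Hence
$$\mathbb E\,\frac{\nu(B(Z,2r))\,2^{-c(s,r)}}{\nu(A_s)}\le\sum_Q\sum_{A}\frac{\nu(A\cap Q)}{\nu(A)}\,\nu(5Q)\,2^{-c(A,Q)}\le\sum_Q\nu(5Q)\le5^D.$$
Markov's inequality gives the claim.

*(E6).* Condition instead on the index of $Z$. Distances, and hence $\nu(B(Z,2r))$, do not depend on the rotation. For each data point $y$ in the shell, $\xi=(y-Z)/\|y-Z\|$ is uniform on the unit sphere. The point is counted in (E6) only if $|\xi_i|\le2^{1-g_i}$ for all $i$.

Write $\xi=\zeta/\|\zeta\|$ in distribution, where $\zeta$ is standard Gaussian. The norm $\|\zeta\|$ is independent of the direction, and is at most $\sqrt{2D}$ with probability at least $1/2$. Therefore,
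$$\mathbb P\{|\xi_i|\le2^{1-g_i}\text{ for all }i\}\le2\prod_i\mathbb P\big\{|\zeta_i|\le\sqrt{2D}\,2^{1-g_i}\big\}\le C2^{-\sum_ig_i}.$$
The left-hand side of (E6) thus has conditional expectation at most $C2^{-\sum_ig_i}\nu(B(Z,2r))$. Markov's inequality completes the proof. ∎

**Proof of Lemma S.4.** By (3.1), $\gamma(V)$ is the minimum of $(D-|J|)/(d-\operatorname{rk}(J))$ over $J$ with $\operatorname{rk}(J)<d$. Given such a $J$, the vectors of $V$ that vanish on $J$ form a subspace of dimension $d-\operatorname{rk}(J)$, with support of size at most $D-|J|$.

Conversely, given $W$, let $J$ be the complement of its support. Then $\dim W\le d-\operatorname{rk}(J)$, so
$$\frac{|\operatorname{supp}W|}{\dim W}\ge\frac{D-|J|}{d-\operatorname{rk}(J)}.$$
This proves the formula, and monotonicity follows from it.

Now let $V$ be strictly balanced, so that $\gamma(V)=D/d$, and let $W\ne V$. If $J\ne\emptyset$, the right-hand side above exceeds $D/d$. If $J=\emptyset$, the left-hand side equals $D/\dim W>D/d$. The same holds for every nonzero subspace of $W$, so $\gamma(W)>D/d$. ∎

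**Proof of Lemma S.5.** Monotonicity and the scaling identity follow from the definition. For the last claim, choose trees that attain $\Psi_t(S_k)$ to within $1/k$, along a subsequence attaining the limit superior. The sets $S_k$ are uniformly bounded, so all thresholds may be taken in one compact interval.

Pass to a further subsequence along which the coordinate at each node is fixed and each threshold converges. We may also assume that, for each leaf, its intersection with $S_k$ is either always empty or contains a convergent pair of points realizing its diameter. Since the leaves are closed, each limiting pair lies in $S$ and in the corresponding leaf of the limiting tree. Summing over the leaves gives $\limsup_k\Psi_t(S_k)\le\Psi_t(S)$. ∎
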